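# A sign-free Gale–Nikaido theorem for ordered pairs over convex cones, with an application to generalized complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a pointed closed convex cone in a Euclidean space and let $f$ be continuous on an open set. For $b-a\in K$, we measure $f(b)-f(a)$ by the norm of its projection onto the span of the smallest face of $K$ containing $b-a$. We prove that positive lower bounds for this quantity pass from nearby pairs to all pairs whose order interval lies in the domain. A linear lower bound keeps its constant. No sign condition, differentiability or polyhedrality is assumed. We also give a pointwise sufficient condition in terms of bounded H-differentials. Over a symmetric cone, it follows that a differentiable map whose derivative has no vanishing principal minor takes different values at the two ends of every nontrivial order interval in its domain. An example shows that comparability cannot be omitted. Nonvanishing of a larger family of minors gives injectivity on the whole Jordan algebra.

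*Keywords:* Generalized complementarity problems; Symmetric cone; Euclidean Jordan algebra; H-differentiability; Gale–Nikaido theorem; Principal minors

## 1. Introduction

Let $J$ be an $n$-dimensional Euclidean space and $K\subset J$ a symmetric cone. For continuous $f,g:J\to J$, the generalized complementarity problem GSCCP$(f,g)$ asks for $x\in J$ with

$$f(x)\in K,\qquad g(x)\in K,\qquad \langle f(x),g(x)\rangle=0. \tag{1.1}$$

Tang and Ma [1], following Tawhid [2], studied (1.1) for H-differentiable data under relative forms of the Cartesian $P$-property [3]. H-differentials were introduced by Gowda and Ravindran [4] in order to extend to nonsmooth functions the theorem of Gale and Nikaido [5], which says that a differentiable map on a rectangle is injective if all principal minors of its Jacobian are positive. This theorem is the model for passing from a condition on derivatives to a conclusion about distant pairs of points.

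Two questions arise when one tries to use it for (1.1).

The first concerns the signs of the minors. For $C^1$ maps in the plane it is enough that they do not vanish [5]. In higher dimensions, the published results known to us treat particular sign patterns. Inada [6] treated negative minors, and Olech, Parthasarathy and Ravindran [7] treated a determinant whose sign is opposite to that of the other principal minors. See [8] for background. The boundary conditions of Garcia and Zangwill [9] and Mas-Colell [10] also rely on positivity.

The second concerns the cone. Gowda, Sznajder and Tao [11] defined the principal minors of a linear transformation on a Euclidean Jordan algebra. There is one for each nonzero face of $K$, so there are infinitely many unless $K$ is polyhedral. Their nonvanishing, and even their positivity, is not inherited by compressions to Jordan frames (Example 5.6). Thus one cannot simply apply a theorem on rectangles frame by frame.

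In this paper we answer both questions for ordered pairs, over every pointed closed convex cone. For $\xi\in K$, let $\Pi_\xi$ be the orthogonal projection onto the span of the smallest face containing $\xi$, and put

$$\Delta_f(a,b)=\|\Pi_{b-a}(f(b)-f(a))\|\qquad (b-a\in K). \tag{1.2}$$

Fix a linear functional $\ell$ with $\ell(\xi)\ge\|\xi\|$ on $K$. Let $f$ be continuous on an open set $\Omega$, and let $\gamma>0$. Our main result, Theorem 3.3, states that if

$$\Delta_f(a,b)\ge\gamma\,\ell(b-a)$$

holds near every point of $\Omega$, then it holds whenever the order interval from $a$ to $b$ lies in $\Omega$. The theorem also has a qualitative form, which for a symmetric cone says that the condition $\Delta_f(a,b)\ne0$ for $a\neq b$ is local in the same sense.

The proof produces an ordered chain from $a$ to $b$ along which one linear functional of $f$ increases, up to an arbitrarily small error. The admissible functionals, paired with normals to a base of $K$, form a compact set of dimension at most $n-1$. Because of this bound, an entire mod 2 cycle of functionals is available at every point of the interval. A degree argument in the spirit of the Knaster–Kuratowski–Mazurkiewicz lemma then steers the chain to $b$.

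Section 2 collects the preliminaries. Section 3 proves the main theorem. Section 4 treats H-differentiable functions. Section 5 gives the consequences for symmetric cones and for GSCCP$(f,g)$, followed by two examples.

Unless stated otherwise, $K\neq\{0\}$ is any pointed closed convex cone in $J$, possibly with empty interior. We write $a\preceq b$ if $b-a\in K$, and $[a,b]=(a+K)\cap(b-K)$. The set $B=\{\xi\in K:\ell(\xi)=1\}$ is a compact base of $K$ contained in the unit ball. The smallest face containing $\xi$ is $\Phi(\xi)$, and its span is $E(\xi)$. Homology has coefficients in $\mathbb Z_2$.

## 2. Preliminaries

**Definition 2.1.** Let $V\subset J$ and $f:V\to J$.

(i) $f$ is *$K$-nondegenerate* on $V$ if, for every $s>0$,
$$\inf\{\Delta_f(a,b):a,b\in V,\ a\preceq b,\ \ell(b-a)\ge s\}>0.$$

(ii) For $\gamma>0$, $f$ is *$\gamma$-expanding* on $V$ if $\Delta_f(a,b)\ge\gamma\ell(b-a)$ for all $a\preceq b$ in $V$.

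Either property holds *locally* on an open set if it holds on a neighborhood of each point.

For symmetric cones, (i) has a simpler form. We recall some facts from [12]. Let $K$ be the cone of squares of a Euclidean Jordan algebra $J$, and let $P(\xi)=2L_\xi^2-L_{\xi^2}$ be the quadratic representation. The support $c$ of $\xi\in K$ is the sum of the spectral idempotents belonging to its nonzero eigenvalues. One has

$$E(\xi)=J(c,1):=\{y:c\circ y=y\}=\operatorname{range}P(\xi),\qquad \Pi_\xi=P(c).$$

The *compression* of a linear map $A$ to a subspace is its restriction followed by the orthogonal projection onto that subspace. The *principal minors* of $A$ are the determinants of its compressions to the spaces $J(c,1)$, where $c$ is a nonzero idempotent [11].

**Lemma 2.2.** *If $K$ is a symmetric cone in its span, then $(\xi,\eta)\mapsto\|\Pi_\xi\eta\|$ is lower semicontinuous on $K\times J$. Consequently, a continuous map on an open set is locally $K$-nondegenerate if and only if each point has a neighborhood in which $\Delta_f(a,b)>0$ for all $a\preceq b$ with $a\ne b$.*

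**Proof.** For $\xi\neq0$, the number $\|\Pi_\xi\eta\|$ is the supremum of $\langle P(\xi)y,\eta\rangle/\|P(\xi)y\|$ over those $y\in\operatorname{span}K$ for which $P(\xi)y\ne0$. Each quotient is continuous near $(\xi,\eta)$. At $\xi=0$ lower semicontinuity is trivial. For the second assertion, pass to a compact neighborhood. □

For a general cone this semicontinuity can fail. The next lemma replaces it.

**Lemma 2.3.** *For every $\beta>0$ there is $R>0$ with the following property. For each $\xi\in B$ there is $\xi'\in B$ such that $\|\xi'-\xi\|<\beta$ and*
$$R\xi\pm v\in K\qquad\text{for all }v\in E(\xi')\text{ with }\|v\|\le1.$$

**Proof.** Fix a small $r>0$ and put $\xi_0=\xi$. If $\xi_i\pm v\in K$ for all $v\in E(\xi_i)$ with $\|v\|\le r$, stop. Otherwise take a violating $v$ and replace it by its largest nonnegative multiple for which $\xi_i\pm v\in K$. One of these two points lies on the relative boundary of $\Phi(\xi_i)$. Call it $\xi_{i+1}$. Then

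$$\|\xi_{i+1}-\xi_i\|\le r,\qquad \xi_{i+1}\preceq2\xi_i,\qquad \dim E(\xi_{i+1})<\dim E(\xi_i).$$

The process stops after at most $n$ steps, at a point $\bar\xi\preceq2^n\xi$ with $\|\bar\xi-\xi\|\le nr$. If $r$ is small enough, independently of $\xi$, then $\xi'=\bar\xi/\ell(\bar\xi)$ is within $\beta$ of $\xi$. Take $R=2^n/r$. □

We use two standard facts on covering dimension [13,14]. First, a subset of a Euclidean space with zero $(d+1)$-dimensional Hausdorff measure has dimension at most $d$. Second, a compact subset of dimension at most $d$ can be covered by finitely many arbitrarily small open subsets of the ambient space, no $d+2$ of which have a common point. We also need the following theorem of Vaĭnšteĭn [13, Section 4.3].

**Theorem 2.4.** *Let $\pi:M\to Y$ be a continuous map of compact metric spaces, with $\dim Y\le k$. Suppose that*
$$\dim\{y\in Y:\dim\pi^{-1}(y)\ge i\}\le k-i\qquad(i=1,\dots,k+1),$$
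*where $\dim\emptyset=-1$. Then $\dim M\le k$.*

The last lemma is the product formula for the mod 2 degree.

**Lemma 2.5.** *Let $(X_i,X_i')$, $0\le i\le m$, be compact triangulable pairs, and let $y_i$ be points of metric spaces $Y_i$. Suppose that each continuous map*
$$g_i:(X_i,X_i')\to(Y_i,Y_i\setminus\{y_i\})$$
*induces a nonzero map in homology. Let $G_\theta:\prod X_i\to\prod Y_i$, $0\le\theta\le1$, be a homotopy with $G_0=\prod g_i$. Suppose that $G_\theta(x)\neq y:=(y_0,\dots,y_m)$ whenever $x_i\in X_i'$ for some $i$. Then $G_1$ takes the value $y$.*

**Proof.** Each $G_\theta$ maps the product pair $\prod(X_i,X_i')$ to $(\prod Y_i,\prod Y_i\setminus\{y\})$. By the Künneth formula over a field [15], $G_0$ induces a nonzero map in homology. Hence so does $G_1$. A map that omits $y$ induces the zero map. □

## 3. From local to global nondegeneracy

We first prove the dimension bound. Suppose that $K$ has nonempty interior and $n\ge2$. Put

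$$H=\{z:\ell(z)=1\},\qquad H_0=\ker\ell,\qquad D=\{z\in H:\operatorname{dist}(z,B)\le1\}.$$

For $z\in H$, let $\xi(z)$ be the nearest point of $B$, and put $w(z)=z-\xi(z)\in H_0$. Both maps are Lipschitz. The set $D$ is an $(n-1)$-dimensional convex body, and $\|w(z)\|=1$ on its relative boundary $\partial D$.

**Lemma 3.1.** *For $R>0$ and $0<\tau\le1$, the compact set*
$$M=\Big\{\Big(\frac{v}{\|v\|},\,w(z)\Big):z\in D,\ \tau\le\|v\|\le1,\ R\xi(z)\pm v\in K\Big\}$$
*has covering dimension at most $n-1$.*

**Proof.** Put $k=n-1$. For $w\in H_0$, let $h(w)$ be the maximum of $\langle w,\cdot\rangle$ on $B$, and let $B_w$ be the set of maximizers. Then $w(z)=w$ if and only if $z\in w+B_w$.

The functional $h(w)\ell-\langle w,\cdot\rangle$ is nonnegative on $K$, and its zero set in $K$ is the cone generated by $B_w$. If $w(z)=w$ and $R\xi(z)\pm v\in K$, this functional vanishes at $\xi(z)$, hence at both points $R\xi(z)\pm v$. Thus $v\in\operatorname{span}B_w$. The fiber of $M$ over $w$ therefore lies in a sphere of dimension $\dim B_w$.

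We bound the dimension of $W_i=\{w:\dim B_w\ge i\}$ by the argument of Anderson and Klee [16]. Choose affine coordinates on $H$. For $1\le i\le k$, consider the countably many flats obtained by giving $i$ coordinates rational values. Every convex set of dimension at least $i$ meets one of them. Applying this to $w+B_w$ shows that $W_i$ is covered by countably many Lipschitz images of $(k-i)$-dimensional flats. Hence $\dim W_i\le k-i$. Also, $W_{k+1}$ is empty.

Now apply Theorem 2.4 to the projection of $M$ into the closed unit ball of $H_0$. □

**Theorem 3.2.** *Let $p\preceq q$ with $p\ne q$, let $N$ be a positive integer, and put $\delta=\ell(q-p)/N$. Let $f$ be a continuous map from*
$$\{x+s\xi:x\in[p,q],\ \xi\in B,\ 0\le s\le\delta\}$$
*to $J$. Let $\kappa$ be continuous on $[0,\delta]$, with $\kappa(0)=0$ and $\kappa>0$ elsewhere. Suppose that*
$$\Delta_f(x,x+s\xi)\ge\kappa(s)\qquad(x\in[p,q],\ \xi\in B,\ 0<s\le\delta). \tag{3.1}$$
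*Then*
$$\Delta_f(p,q)\ge N\kappa_n,\qquad \kappa_n:=\min\Big\{\sum_{j=1}^n\kappa(s_j):s_j\ge0,\ \sum_{j=1}^ns_j=\delta\Big\}. \tag{3.2}$$

**Proof.** *Step 1. Reductions.* Translate so that $p=0$. Replace $J$, $K$ and $f$ by $E(q)$, $\Phi(q)$ and $\Pi_qf$. This preserves the interval $Q=[0,q]$, the hypothesis (3.1) and the number $\Delta_f(0,q)$. It does not decrease $\kappa_n$. We may therefore assume that $q\in\operatorname{int}K$, so that $\Delta_f(0,q)=\|f(q)-f(0)\|$. Put $b=q/\ell(q)$.

If $n=1$, the continuous scalar function $f(x+\delta b)-f(x)$ has absolute value at least $\kappa(\delta)$ on $Q$. It has constant sign, and (3.2) follows by summation.

Now let $n\ge2$, put $k=n-1$, and use the notation preceding Lemma 3.1. Choose $r>0$ so that $B$ contains the closed ball in $H$ with center $b$ and radius $r$. Since $\xi(z)$ maximizes $\langle w(z),\cdot\rangle$ on $B$,

$$\langle w(z),\xi(z)-b\rangle\ge r\|w(z)\|. \tag{3.3}$$

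Fix $s_0\in(0,\delta)$ and put $\mathcal A=Q\times[s_0,\delta]$. For $a=(x,s)\in\mathcal A$ and $\xi\in B$, write

$$\eta(a,\xi)=f(x+s\xi)-f(x).$$

Let $\Lambda$ be the maximum of $\|\eta\|$. Take $\varepsilon>0$ so small that

$$2\varepsilon<\min_{[s_0,\delta]}\kappa,\qquad r(1-3\varepsilon)>4\varepsilon. \tag{3.4}$$

*Step 2. A continuous choice of functionals.* Apply Lemma 2.3 with $\beta$ so small that $\|\eta(a,\xi)-\eta(a,\xi')\|<\varepsilon$ whenever $\|\xi-\xi'\|<\beta$. Given $(a,\xi)$, normalize the vector $\Pi_{\xi'}\eta(a,\xi')$. By (3.1), we obtain a unit vector $v$ with

$$R\xi\pm v\in K,\qquad \langle v,\eta(a,\xi)\rangle>\kappa(s)-\varepsilon. \tag{3.5}$$

Let $M$ be the set in Lemma 3.1 for this $R$ and $\tau=\varepsilon/\Lambda$. Cover $M$ by open sets $O_1,\dots,O_L\subset J\times H_0$ of diameter less than $\varepsilon$, each meeting $M$, such that no point belongs to more than $n$ of them. Let $U$ be their union. By compactness there is $\beta'>0$ such that $(v/\|v\|,w(z))\in U$ whenever

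$$z\in D,\qquad \tau\le\|v\|\le1,\qquad \operatorname{dist}(R\xi(z)\pm v,K)<\beta'.$$

Consider the conditions

$$\|v\|\le1,\qquad \operatorname{dist}(R\xi(z)\pm v,K)<\beta',\qquad \langle v,\eta(a,\xi(z))\rangle>\kappa(s)-\varepsilon.$$

They are convex in $v$ and open in $(a,z)$, and they are solvable by (3.5). A partition of unity gives a continuous solution $v(a,z)$ on $\mathcal A\times D$. By (3.4), $\|v(a,z)\|\ge\tau$. Thus $\mu(a,z)=v(a,z)/\|v(a,z)\|$ is continuous and satisfies

$$(\mu(a,z),w(z))\in U,\qquad \langle\mu(a,z),\eta(a,\xi(z))\rangle>\kappa(s)-\varepsilon. \tag{3.6}$$

*Step 3. A cycle that is independent of the base point.* Let $\Sigma$ be the nerve of the cover. Its points are the vectors $t\in\mathbb R^L_+$ with $\sum t_j=1$ and $\bigcap_{t_j>0}O_j\ne\emptyset$. It is a simplicial complex of dimension at most $k$. Let $\lambda:U\to\Sigma$ be given by a partition of unity with $\lambda_j=0$ outside $O_j$, and put

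$$\rho_a(z)=\lambda(\mu(a,z),w(z)).$$

Choose $(\mu_j,w_j)\in O_j\cap M$, and define $\hat w(t)=\sum t_jw_j$. Let $\Sigma'$ be the subcomplex of simplices all of whose vertices satisfy $\|w_j\|>1-\varepsilon$. Then $\rho_a(\partial D)\subset\Sigma'$. If $i,j$ are vertices of one simplex of $\Sigma'$, then $\|w_i-w_j\|<2\varepsilon$. Since $\varepsilon<1/3$, this gives $\langle w_i,w_j\rangle>0$. Hence

$$\langle w_i,\hat w(t)\rangle>0\qquad(t\in\Sigma',\ t_i>0). \tag{3.7}$$

Since $\mathcal A$ is convex, the class

$$\zeta=(\rho_a)_*[D]\in H_k(\Sigma,\Sigma')$$

does not depend on $a$. We have $\|\hat w(\rho_a(z))-w(z)\|<\varepsilon$ on $D$, and $\langle w(z),z-b\rangle>0$ on $\partial D$ by (3.3). Therefore $\hat w\circ\rho_a$, $w$ and $z\mapsto z-b$ are homotopic as maps $(D,\partial D)\to(H_0,H_0\setminus\{0\})$. It follows that

$$\hat w_*\zeta\ne0. \tag{3.8}$$

The complex $\Sigma$ has no simplex of dimension $k+1$. Thus $\zeta$ is represented by a unique sum of distinct $k$-simplices not belonging to $\Sigma'$. Let $X$ be their union and put $X'=X\cap\Sigma'$. The same sum is a relative cycle of $(X,X')$. By (3.8), the map

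$$\hat w:(X,X')\to(H_0,H_0\setminus\{0\}) \tag{3.9}$$

is nonzero in homology.

For each vertex $j$ of $X$, choose one of these $k$-simplices containing $j$, and let $y^j$ be its barycenter. Then $y^j\notin\Sigma'$, and the image of $\zeta$ in $H_k(\Sigma,\Sigma\setminus\{y^j\})\cong\mathbb Z_2$ is nonzero. So, for every $a\in\mathcal A$, the map

$$\rho_a:(D,\partial D)\to(\Sigma,\Sigma\setminus\{y^j\}) \tag{3.10}$$

is nonzero in homology. Moreover, since the $j$th coordinate of $y^j$ is positive,

$$\rho_a(z)=y^j\quad\Longrightarrow\quad(\mu(a,z),w(z))\in O_j. \tag{3.11}$$

*Step 4. Steering a chain to $q$.* Introduce an unknown $t\in X$, and an unknown $z_{hj}\in D$ for each $h=1,\dots,N$ and each vertex $j$ of $X$. Order the pairs $(h,j)$ lexicographically. Define

$$d_{hj}=\delta t_j\,\xi(z_{hj})\in K,\qquad x_{hj}=\sum_{(h',j')<(h,j)}d_{h'j'},$$

$$a_{hj}=\big(\operatorname{proj}_Q(x_{hj}),\ \max\{\delta t_j,s_0\}\big)\in\mathcal A,$$

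where $\operatorname{proj}_Q$ is the nearest point projection. Fix $a_0\in\mathcal A$. For $0\le\theta\le1$, consider the system

$$\rho_{(1-\theta)a_0+\theta a_{hj}}(z_{hj})=y^j\qquad\text{for all }(h,j), \tag{3.12}$$

$$(1-\theta)\hat w(t)+\frac{\theta}{N}\sum_{h,j}t_j\big(\xi(z_{hj})-b\big)=0. \tag{3.13}$$

At $\theta=0$, the left-hand sides form the product of the maps (3.9) and (3.10).

No solution has $z_{hj}\in\partial D$, because $y^j\notin\Sigma'$. Suppose that a solution has $t\in X'$, and choose $i$ with $t_i>0$. Whenever $t_j>0$, the sets $O_i$ and $O_j$ meet. Thus (3.11) gives $\|w(z_{hj})-w_i\|<2\varepsilon$, and in particular $\|w(z_{hj})\|>1-3\varepsilon$. As $B$ has diameter at most 2, (3.3) and (3.4) yield

$$\langle w_i,\xi(z_{hj})-b\rangle\ge r(1-3\varepsilon)-4\varepsilon>0.$$

Together with (3.7), this contradicts (3.13).

Lemma 2.5 now gives a solution at $\theta=1$. For this solution, (3.13) says that

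$$\sum_{h,j}d_{hj}=N\delta b=q.$$

All the summands lie in $K$, so every partial sum lies in $Q$. In particular, $\operatorname{proj}_Q(x_{hj})=x_{hj}$.

*Step 5. Summation.* Choose $i$ with $t_i>0$, and put $\eta_{hj}=f(x_{hj}+d_{hj})-f(x_{hj})$. If $\delta t_j\ge s_0$, then $\eta_{hj}=\eta(a_{hj},\xi(z_{hj}))$. Also $\|\mu(a_{hj},z_{hj})-\mu_i\|<2\varepsilon$ by (3.11). Hence (3.6) gives

$$\langle\mu_i,\eta_{hj}\rangle\ge\kappa(\delta t_j)-\varepsilon(1+2\Lambda).$$

To handle the shorter steps, put

$$\omega(s_0)=\max_{[0,s_0]}\kappa+\max\{\|f(x)-f(x')\|:x,x'\in Q,\ \|x-x'\|\le s_0\}.$$

If $0<\delta t_j<s_0$, then $\langle\mu_i,\eta_{hj}\rangle\ge\kappa(\delta t_j)-\omega(s_0)$. If $t_j=0$, then $\eta_{hj}=0$.

At most $n$ of the numbers $t_j$ are positive, their sum is 1, and $\|\mu_i\|=1$. Summing over $(h,j)$, we obtain

$$\|f(q)-f(0)\|\ge N\big(\kappa_n-n\varepsilon(1+2\Lambda)-n\omega(s_0)\big).$$

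Let $\varepsilon\to0$, and then let $s_0\to0$. □

**Theorem 3.3.** *Let $K\ne\{0\}$ be a pointed closed convex cone, let $\Omega\subset J$ be open, and let $f:\Omega\to J$ be continuous.*

(i) *If $f$ is locally $K$-nondegenerate, then for every compact $C\subset\Omega$ and every $s>0$,*
$$\inf\{\Delta_f(p,q):p\preceq q,\ [p,q]\subset C,\ \ell(q-p)\ge s\}>0.$$
*In particular, $f(p)\ne f(q)$ whenever $p\preceq q$, $p\ne q$ and $[p,q]\subset\Omega$.*

(ii) *If $f$ is locally $\gamma$-expanding, then $\Delta_f(p,q)\ge\gamma\ell(q-p)$ whenever $p\preceq q$ and $[p,q]\subset\Omega$.*

**Proof.** (i) Cover $C$ by finitely many open subsets of $\Omega$ on which $f$ is $K$-nondegenerate. Choose $\delta_0>0$ so that every closed ball of radius $\delta_0$ centered in $C$ lies in one of them. The function

$$\kappa^0(t)=\inf\{\Delta_f(x,x+t'\xi):x\in C,\ \xi\in B,\ t\le t'\le\delta_0\}$$

is positive and nondecreasing on $(0,\delta_0]$. So $\kappa(t)=\delta_0^{-1}\int_0^t\kappa^0(t')\,dt'$ is continuous and increasing, vanishes only at 0, and satisfies $\kappa\le\kappa^0$.

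For a pair $p,q$ as in the statement, take $N=\lceil\ell(q-p)/\delta_0\rceil$. Then $\min\{s,\delta_0/2\}\le\delta\le\delta_0$. Theorem 3.2 gives

$$\Delta_f(p,q)\ge\kappa(\delta/n)\ge\kappa\big(\min\{s,\delta_0/2\}/n\big)>0.$$

(ii) We may assume that $p\neq q$. By compactness of $[p,q]$, (3.1) holds with $\kappa(s)=\gamma s$ when $N$ is large. In this case $N\kappa_n=\gamma\ell(q-p)$. □

## 4. H-differentiable functions

Following [4], a nonempty set $T(x)$ of linear maps is an *H-differential* of $f$ at $x$ if, for every sequence $x^i\to x$, there are $A\in T(x)$ and a subsequence along which

$$f(x^i)-f(x)-A(x^i-x)=o(\|x^i-x\|).$$

If such a set exists, $f$ is called H-differentiable at $x$. It is then continuous at $x$, and

$$\operatorname{dist}\big(f(y)-f(x),\,T(x)(y-x)\big)=o(\|y-x\|). \tag{4.1}$$

For a nonempty bounded set $T$ of linear maps, define

$$m(T)=\inf\big\{\|\Pi_{\xi_1+\xi_2}(A_1\xi_1+A_2\xi_2)\|:A_1,A_2\in T,\ \xi_1,\xi_2\in K,\ \xi_1+\xi_2\in B\big\}.$$

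For a single map this reads $m(A)=\inf_{\xi\in B}\|\Pi_\xi A\xi\|$. Since $\|\xi_1\|+\|\xi_2\|\le1$, the function $m$ is 1-Lipschitz for the Hausdorff distance induced by the operator norm.

The next theorem assumes neither that $f$ is locally Lipschitz nor that $T$ is semicontinuous. Its proof is a Baire category argument of the kind used for everywhere differentiable maps; compare [17].

**Theorem 4.1.** *Let $\Omega$ be open, and suppose that $f:\Omega\to J$ has a bounded H-differential $T(x)$ at every point.*

(i) *If $m(T(x))>0$ for all $x$, then $f$ is locally $K$-nondegenerate, and the conclusion of Theorem 3.3(i) holds.*

(ii) *If $m(T(x))\ge\gamma>0$ for all $x$, then the conclusion of Theorem 3.3(ii) holds.*

**Proof.** In case (i), put $\gamma_0=0$ and call a point *good* if $f$ is $K$-nondegenerate near it. In case (ii), fix $\gamma_0\in(0,\gamma)$ and call a point *good* if $f$ is $\gamma_0$-expanding near it. It suffices to show that every point is good, and in case (ii) to let $\gamma_0\to\gamma$ afterwards. Suppose that the relatively closed set $S$ of remaining points is nonempty.

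Fix a countable dense set of linear maps. For $x\in S$, choose a rational $\varepsilon>0$ with $m(T(x))>\gamma_0+6\varepsilon$. Choose a finite subset $T_0$ of the dense set within Hausdorff distance $\varepsilon/2$ of $T(x)$. Then $m(T_0)>\gamma_0+5\varepsilon$. By (4.1), there is a positive integer $l$ such that

$$\operatorname{dist}\big(f(y)-f(x),T_0(y-x)\big)\le\varepsilon\|y-x\|\qquad(y\in\Omega,\ \|y-x\|<1/l). \tag{4.2}$$

There are countably many triples $(T_0,\varepsilon,l)$. For each of them, the set of $x\in S$ satisfying (4.2) is closed in $S$. Since $S$ is locally compact, Baire's theorem gives one such triple and an open ball $V\subset\Omega$, centered at some $x_0\in S$, such that the inequality in (4.2) holds for all $x\in S\cap V$ and $y\in V$.

Choose $\theta\in(0,1/2]$ with $\theta\|A\|\le\varepsilon$ for all $A\in T_0$. Let $V'\subset V$ be a closed ball about $x_0$. There is a neighborhood $W$ of $x_0$ such that, for $a\preceq b$ in $W$, every point within $\theta\ell(b-a)$ of $[a,b]$ lies in $V'$. Take such a pair, with $L=\ell(b-a)>0$.

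Suppose first that $\|x-x'\|\le\theta L$ for some $x\in S$ and $x'\in[a,b]$. Then $\|b-x\|+\|a-x\|\le2L$. Applying (4.2) at $y=a$ and $y=b$, we find $A_1,A_2\in T_0$ with

$$\|f(b)-f(a)-A_1(b-x')-A_2(x'-a)\|\le4\varepsilon L.$$

Since $b-x'$ and $x'-a$ lie in $K$, it follows that

$$\Delta_f(a,b)\ge(m(T_0)-4\varepsilon)L\ge(\gamma_0+\varepsilon)L.$$

Otherwise, for $0<s\le L$, the interval $[a,b]$ lies in the compact set

$$C_s=\{y\in V':\operatorname{dist}(y,S)\ge\theta s\}\subset\Omega\setminus S.$$

Apply Theorem 3.3 on the open set $\Omega\setminus S$. In case (i), it bounds $\Delta_f(a,b)$ below by a positive number depending only on $s$. In case (ii), it gives $\Delta_f(a,b)\ge\gamma_0L$.

Thus $x_0$ is good, which is a contradiction. □

One cannot replace $m(T(x))$ by $\inf_{A\in T(x)}m(A)$, as $f(x)=|x|$ on $\mathbb R$ with $T(0)=\{-1,1\}$ shows. The replacement is possible for the Clarke generalized Jacobian $\partial f$.

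**Theorem 4.2.** *Let $f$ be locally Lipschitz on an open set $\Omega$. If $m(A)>0$ for all $x\in\Omega$ and $A\in\partial f(x)$, then the conclusion of Theorem 3.3(i) holds. If $m(A)\ge\gamma>0$ for all these $A$, then the conclusion of Theorem 3.3(ii) holds.*

**Proof.** Fix $x$ and $\varepsilon>0$. The set $\partial f(x)$ is compact and convex. By upper semicontinuity and the mean value theorem [18, Section 2.6], for $a,b$ near $x$ we have $f(b)-f(a)=A(b-a)$ with $A$ within $\varepsilon$ of $\partial f(x)$. Hence, for $a\preceq b$ near $x$,

$$\Delta_f(a,b)\ge\Big(\min_{A\in\partial f(x)}m(A)-\varepsilon\Big)\ell(b-a).$$

Apply Theorem 3.3, and let $\varepsilon\to0$ for the second assertion. □

## 5. Applications to symmetric cones and GSCCP$(f,g)$

In this section $J$ is a Euclidean Jordan algebra of rank $r$ with identity $e$, and $K$ is its cone of squares. "Differentiable" means Fréchet differentiable at every point; the derivative need not be continuous.

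**Theorem 5.1.** *Let $f$ be differentiable on an open set $\Omega\subset J$, and suppose that*
$$P(\xi)f'(x)\xi\ne0\qquad(x\in\Omega,\ \xi\in K\setminus\{0\}). \tag{5.1}$$
*This holds, in particular, if no principal minor of $f'(x)$ vanishes on $\Omega$. Then*
$$P(q-p)\big(f(q)-f(p)\big)\ne0$$
*whenever $p\preceq q$, $p\ne q$ and $[p,q]\subset\Omega$.*

**Proof.** The operators $P(\xi)$ and $\Pi_\xi$ have the same kernel. If (5.1) fails, then $\xi$ is a null vector of the compression of $f'(x)$ to $E(\xi)$, so a principal minor vanishes. If (5.1) holds, Lemma 2.2 and compactness of $B$ give $m(f'(x))>0$. Apply Theorem 4.1 with $T(x)=\{f'(x)\}$. □

Since Theorem 4.1 holds for all pointed closed convex cones, we can also adapt the cone to a given pair of points.

**Corollary 5.2.** *Let $f:J\to J$ be differentiable. Suppose that, for every $x$ and all orthogonal idempotents $c,c'$ with $c+c'\ne0$, the compression of $f'(x)$ to $J(c,1)\oplus J(c',1)$ is nonsingular. Then $f$ is injective.*

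**Proof.** For $p\ne q$, write $q-p=d^+-d^-$ with $d^\pm\in K$ orthogonal. The cone $K'=\Phi(d^+)-\Phi(d^-)$ contains $q-p$ and is symmetric in its span. The spans of its faces have the form $J(c,1)\oplus J(c',1)$. Apply Lemma 2.2 and Theorem 4.1 to $K'$. □

For $J=\mathbb R^n$ with the componentwise product, the order interval used in this proof is the box spanned by $p$ and $q$. So in this special case the proof applies on any open rectangle, and the hypothesis is that the ordinary principal minors do not vanish.

The next corollary is a sign-free counterpart of the Cartesian $P$-property.

**Corollary 5.3.** *Let $J=J_1\times\cdots\times J_m$, and let $f$ be differentiable on a product $\Omega$ of open convex subsets of the factors. Suppose that for every $x\in\Omega$ and $\xi\neq0$ there is $\upsilon$ with $\langle\xi_\upsilon,(f'(x)\xi)_\upsilon\rangle\ne0$. Then for all distinct $p,q\in\Omega$ there is $\upsilon$ with*
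$$\langle q_\upsilon-p_\upsilon,\ f_\upsilon(q)-f_\upsilon(p)\rangle\ne0.$$

**Proof.** Let $K'$ be the cone generated by the nonzero blocks of $q-p$, regarded as mutually orthogonal vectors of $J$. Its order interval from $p$ to $q$ lies in $\Omega$. For $\xi\in K'$, the span of the smallest face containing $\xi$ is the span of the blocks of $\xi$. Apply Lemma 2.2 and Theorem 4.1 to $K'$. □

We return to problem (1.1).

**Theorem 5.4.** *Let $f:J\to J$ be continuous and let $g$ be a homeomorphism of $J$ onto itself. Suppose that each point has a neighborhood in which*
$$x\ne y,\quad g(x)\preceq g(y)\quad\Longrightarrow\quad P\big(g(y)-g(x)\big)\big(f(y)-f(x)\big)\ne0. \tag{5.2}$$
*Then (5.2) holds for all $x,y\in J$. If $x,y$ are distinct solutions of GSCCP$(f,g)$ with $g(x)\preceq g(y)$, then*
$$\operatorname{rank}g(x)<\operatorname{rank}g(y).$$
*Hence a set of solutions whose images under $g$ are totally ordered has at most $r+1$ elements.*

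**Proof.** The first assertion follows from Lemma 2.2 and Theorem 3.3(i), applied to $f\circ g^{-1}$.

For solutions as stated, $\Phi(g(x))\subset\Phi(g(y))$. If the ranks were equal, these faces would be one face $\Phi$. By complementarity, both $f(x)$ and $f(y)$ would be orthogonal to $\Phi$. Since $g(y)-g(x)\in\Phi$, this contradicts (5.2). □

The bound $r+1$ is attained for $g(x)=x$ and $f(x)=e-x$, whose solutions are the idempotents.

In the two examples below, $K$ is the second-order cone in $\mathbb R\times\mathbb R^2$. Its primitive idempotents are $\frac12(1,u)$ with $\|u\|=1$.

**Example 5.5.** Comparability cannot be omitted from Theorem 5.1, even when all principal minors are positive on the whole space. Put

$$h(x_1,x_2)=(2+\tanh x_1)(\cos x_2,\sin x_2),\qquad f(x_0,x_1,x_2)=(4x_0,\,h(x_1,x_2)).$$

Then $\det h'>0$ and $\|h'\|<3$. The principal minors of $f'$ are $4\det h'$ and the numbers $\frac12(4+\langle u,h'u\rangle)$, all of which are positive. Nevertheless, $f(0,0,0)=f(0,0,2\pi)$.

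**Example 5.6.** Fix a unit vector $v\in\mathbb R^2$ and put

$$A(\xi_0,\bar\xi)=(-\langle v,\bar\xi\rangle,\ \xi_0v+\bar\xi).$$

Its determinant is 1, and its other principal minors all equal $1/2$. If $u\perp v$, then $Ae=(0,v)$ is orthogonal to both members of the Jordan frame $\{\frac12(1,\pm u)\}$. The compression of $A$ to the span of this frame therefore has the positive null vector $e$. So the hypothesis of Theorem 5.1 does not pass to the rectangles spanned by Jordan frames.
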